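# Optimal Battery Control for Primary Frequency Regulation with Concave Penalties and Excursion Energies of Decreasing Hazard Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhao, Tang and Low proved that a battery selling primary frequency control should steer its state of charge (SoC) toward a fixed range. Their model has independent and identically distributed excursions, a constant electricity price, discounting, and a penalty proportional to the undelivered energy. We determine how far the proportionality assumption can be relaxed. If the excursion energy has a decreasing hazard rate, we prove that a fixed range is optimal for every nondecreasing concave penalty, including fixed charges per failure and capped penalties. This holds for both discounted and long-run average costs, although the optimal cost need not be convex in the SoC. We also bound the width of the range. Finally, we prove converses for the discounted problem. If a fixed range is to be optimal for all remaining system parameters, then a fixed charge requires a decreasing hazard rate, only concave penalties work for all distributions with decreasing hazard rate, and only linear penalties work for all distributions.

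## Nomenclature

| Symbol | Meaning |
|---|---|
| $E_{max}$, $P_{max}$, $\eta$ | energy capacity, power limit, efficiency |
| $c_e$, $\psi$ | electricity price, penalty function |
| $I$, $E_{PFC}$ | time between excursions, energy of an excursion |
| $p_+$, $p_-$ | probabilities of over- and under-excursions |
| $a$, $b$ | buying and selling prices of one unit of SoC |
| $C$, $W$ | SoC change available between excursions, SoC change requested by an excursion |
| $\alpha$ | discount factor ($\alpha=1$ for average cost) |
| $x^+$, $[x]_\ell^h$ | $\max(x,0)$, $\min(h,\max(\ell,x))$ |

## I. Introduction

A battery energy storage system (BESS) that provides primary frequency control (PFC) must absorb or supply energy whenever the grid frequency leaves a dead band. It fails if it becomes full or empty. Between excursions, its owner can trade electricity to reposition the state of charge (SoC), but trading incurs losses and may be interrupted by the next excursion.

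Zhang, Zhao, Tang and Low [1] formulated this trade-off as a discounted dynamic program. Their main theorem says that the optimal target is a state-invariant range: charge below it, discharge above it, and otherwise stay idle. Their penalty is proportional to the undelivered energy. It therefore cannot represent a fee per failure, a cap on liability, or the probability of failure, which is one of the performance measures in their simulations.

Two-threshold policies are also known to be optimal for cash balances [2], end-user storage [3] and heat storage [4], and random limits on replenishment are treated in [5]. Like [1], these results rest on convexity of the optimal cost. In particular, the recent theorem of Bäuerle and Döttling [4] allows time-dependent distributions over a finite horizon, with a proportional shortage price and no power limit. Other work on frequency regulation addresses cycle aging [6] or optimizes within a prescribed family of controllers [7].

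Less is known for fixed failure charges. In a related storage model, Su and El Gamal [8] combined generation cost with loss-of-load probability. They proved a two-threshold policy optimal over two time slots under a monotonicity assumption on the density, and gave numerical evidence beyond that. Aneja and Noori [9] studied lump-sum shortage penalties for inventories. Çetinkaya and Parlar [10] showed that the generalized convexity claimed there fails, and gave a sufficient convexity condition.

We assume instead that the excursion energy has a decreasing hazard rate (DHR). This hypothesis is suggested by Brown's theorem on concave renewal functions [11] and by the dividend theorem of Loeffen and Renaud [12]. Those results concern jumps in one direction. The BESS has jumps in both directions, two penalized boundaries, and a random limit on each purchase or sale. Our contributions, all within the model of Section II, are as follows.

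- For DHR excursion energies, we prove that a state-invariant range is optimal for every concave penalty, under discounted or average cost. The time between excursions may have any distribution, and no relation between price and penalty is needed.
- Under the same assumptions, we bound the width of the range explicitly. This gives rates for the collapse to a point described in [1].
- For discounted cost, we show that neither DHR nor concavity can be weakened in a guarantee that covers all remaining parameters. We also show that the distribution-free theorem of [1] holds for no nonlinear penalty in our model.

Sections II and III give the model and the control problem. Section IV derives the optimal control, and Section V states the converses. Section VI contains an example and Section VII concludes. The longer proofs are in the appendices.

## II. System Model

We use the model of [1] with a general penalty function.

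### A. System Timeline

Stage $n$ consists of an interval of length $I_n\ge0$, in which no regulation is requested, followed by an excursion. With probability $p_+$ the BESS is asked to absorb an energy $E_{PFC,n}>0$. With probability $p_-=1-p_+$ it is asked to supply that energy. Interval lengths, directions and energies form three mutually independent i.i.d. sequences. The law of $I$ is arbitrary, and $E_{PFC}$ has a density.

A positive random variable with density $f$ and survival function $\tilde F$ is *DHR* if $\tilde F$ is positive and log-convex on $[0,\infty)$. We then take versions of $f$ and of the hazard rate $\lambda=f/\tilde F$ that are positive and nonincreasing on $(0,\infty)$. Examples are mixtures of exponential laws, Lomax laws, and gamma and Weibull laws with shape at most one. Mixtures of log-convex functions are log-convex. Hence $E_{PFC}$ is DHR whenever it is a DHR duration multiplied by an independent positive power.

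### B. BESS Operation

Between excursions the owner chooses a battery power $p(t)\in[-P_{max},P_{max}]$ that keeps the SoC in $[0,1]$. The cost rate is $c_e\max(p(t)/\eta,\eta p(t))$, where $c_e\ge0$ and $0<\eta\le1$.

During an excursion the BESS follows the request until it is full or empty. An undelivered energy $z$ costs $\psi(z)$. Throughout, $\psi$ is nondecreasing, has at most polynomial growth, and satisfies $\psi(0)=0$ and $\mathbb E\psi(E_{PFC})<\infty$. The penalty in [1] is $c_pz$. Concave penalties may jump at zero, and they include $K\mathbf 1_{z>0}+c_pz$ and $\min(c_pz,K)$.

To work in units of SoC, put

$$a=\frac{c_eE_{max}}{\eta},\quad b=\eta c_eE_{max},\quad C=\frac{P_{max}I}{E_{max}},\quad Z_-=\frac{E_{PFC}}{\eta E_{max}},\quad Z_+=\frac{\eta E_{PFC}}{E_{max}}.$$

Also put $\psi_-(z)=\psi(\eta E_{max}z)$ and $\psi_+(z)=\psi(E_{max}z/\eta)$. Let $W=\pm Z_\pm$ with probability $p_\pm$. The symbols $f_\pm,\tilde F_\pm,\lambda_\pm$ refer to $Z_\pm$.

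From SoC $s$, the BESS can reach any $y\in[0,1]$ with $|y-s|\le C$ before the excursion. This costs at least $k(y-s)$, where $k(x)=\max(ax,bx)$, with equality if $p(t)$ does not change sign. The excursion then has expected penalty

$$L(y)=p_-\mathbb E\psi_-\big((Z_--y)^+\big)+p_+\mathbb E\psi_+\big((Z_++y-1)^+\big),$$

and the next stage starts at $[y+W]_0^1$. The function $L$ is continuous by dominated convergence.

## III. Problem Formulation

A control is admissible if it uses only past and present observations. Let $cost_n$ be the total cost of stage $n$. For $\alpha<1$ we minimize $\mathbb E\sum_{n\ge1}\alpha^{n-1}cost_n$. For $\alpha=1$ we minimize $\limsup_N N^{-1}\mathbb E\sum_{n\le N}cost_n$. A control is *optimal* if it attains the minimum from every initial SoC.

For $0\le\ell\le h\le1$, the *range policy* $[\ell,h]$ moves at full power toward the target $[s]_\ell^h$ and stops there. If $C=c$, the excursion finds it at

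$$Y_c(s)=\big[[s]_\ell^h\big]_{s-c}^{s+c}.$$

For continuous functions on $[0,1]$, define

$$(\mathcal EH)(y)=L(y)+\alpha\,\mathbb EH([y+W]_0^1),\qquad (\mathcal MG)(s)=\mathbb EV_C(s),$$

where

$$V_c(s)=\min\{k(y-s)+G(y):\ y\in[0,1],\ |y-s|\le c\}.\tag{1}$$

The minimum in $\mathcal M$ is taken with knowledge of $C$, so it gives a lower bound for admissible controls. Note also that $\mathcal EH(y)=\mathbb E\Psi(y+W)$, where

$$\Psi(x)=\psi_-((-x)^+)+\psi_+((x-1)^+)+\alpha H([x]_0^1).\tag{2}$$

We say that $G$ *supports* $[\ell,h]$ if both of the following hold:

- $G(y)+ay$ is nonincreasing on $[0,\ell]$ and nondecreasing on $[\ell,1]$.
- $G(y)+by$ is nonincreasing on $[0,h]$ and nondecreasing on $[h,1]$.

In that case $y\mapsto k(y-s)+G(y)$ is nonincreasing up to $[s]_\ell^h$ and nondecreasing afterwards. Thus $Y_c(s)$ attains the minimum in (1) for every $c$. If $G$ is also Lipschitz, then so is $V_c$, and almost everywhere

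$$-V_c'(s)=\begin{cases}-G'(s+c),&s<\ell-c,\\ a,&\ell-c<s<\ell,\\ -G'(s),&\ell<s<h,\\ b,&h<s<h+c,\\ -G'(s-c),&s>h+c.\end{cases}\tag{3}$$

## IV. Optimal BESS Control

Case (i) below is our main result. Case (ii) is the range-optimality theorem of [1], which we include because Section V uses it.

**Theorem 1.** *Assume one of the following:*

*(i) $\psi$ is concave, $E_{PFC}$ is DHR, and $0<\alpha\le1$;*

*(ii) $\psi$ is linear and $0<\alpha<1$.*

*Then there are constants $0\le\pi^*_{low}\le\pi^*_{high}\le1$ such that it is optimal, among all admissible controls, to move at full power toward*

$$\pi^*(s)=\begin{cases}\pi^*_{low},&s<\pi^*_{low},\\ s,&\pi^*_{low}\le s\le\pi^*_{high},\\ \pi^*_{high},&s>\pi^*_{high}.\end{cases}$$

*The constants can be chosen equal when $\eta=1$ or $c_e=0$. In case (i) they can be chosen to satisfy*

$$(\pi^*_{high}-\pi^*_{low})\,\kappa\le a-b,\qquad \kappa=\lambda_-(1)\max\big\{(1-\alpha)b,\ p_-\big(\psi_-(1)f_-(2)-a\big)\big\}.\tag{4}$$

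With the other parameters fixed, (4) shows that the width is $O(1-\eta)$ as $\eta\to1$ if $\alpha<1$. It is $O(c_e)$ as $c_e\to0$ if $p_->0$ and $\psi\not\equiv0$.

In case (i) the optimal cost need not be convex, as Section VI shows. We therefore construct the marginal value of stored energy from an auxiliary equation in which part of the desired monotonicity is imposed by a running minimum. We then show that the running minimum has no effect at the solution.

Until Proposition 2, assume (i) and that $\psi_\pm$ are Lipschitz. Their right derivatives $\psi'_\pm$ are then bounded, nonnegative and nonincreasing. For continuous $g$ on $[0,1]$, let $\underline g(x)=\min_{[0,x]}g$ for $0\le x\le1$, and let $\underline g(x)=-\infty$ for $x>1$. Define

$$\phi_c(s)=[\underline g(s)]_b^a+(\underline g(s+c)-a)^+-(b-g(s-c))^+\mathbf 1_{s\ge c},\qquad v(s)=\mathbb E\phi_C(s),\tag{5}$$

and

$$\tilde v(x)=\begin{cases}\psi'_-(-x),&x<0,\\ \alpha v(x),&0\le x\le1,\\ -\psi'_+(x-1),&x>1.\end{cases}$$

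**Lemma 1.** *Exactly one continuous function $g$ satisfies*

$$g(y)=\mathbb E\tilde v(y+W),\qquad 0\le y\le1.\tag{6}$$

The main use of DHR is the next inequality. Call a bounded function on $\mathbb R$ *peaked at $x_0$* if it is nondecreasing on $(-\infty,x_0)$ and nonincreasing on $(x_0,\infty)$.

**Lemma 2.** *Let $Z$ be DHR with hazard rate $\lambda$, and let $w$ have bounded variation on $\mathbb R$. Then $m(y)=\mathbb Ew(y-Z)$ and $M(y)=\mathbb Ew(y+Z)$ are absolutely continuous. If $w$ is peaked at $0$, then*

$$m'(y)\le-\lambda(y)\big(m(y)-w(y)\big)\quad\text{for a.e. }y>0.\tag{7}$$

*If $w$ is peaked at $1$, then*

$$M'(y)\ge\lambda(1-y)\big(M(y)-w(y)\big)\quad\text{for a.e. }y<1.\tag{8}$$

Both lemmas are proved in Appendix A. For the solution of (6), set

$$\ell=\inf\{y:g(y)\le a\},\qquad h=\inf\{y:g(y)\le b\},\tag{9}$$

with $\inf\emptyset=1$. Then $\ell\le h$, with equality if $a=b$.

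**Proposition 1.** *(a) The function $g$ is nonincreasing on $[0,h]$, and $(h-\ell)\kappa\le a-b$.*

*(b) If $h<1$, then $g\le b$ on $[h,1]$.*

The proof is in Appendix B. Part (b) is the harder one, because $g$ may increase above $h$. Integrating $g$ and removing the Lipschitz restriction gives the next result, proved in Appendix C.

**Proposition 2.** *In either case of Theorem 1, there are a continuous $G$, a constant $\rho$, and a range $[\ell,h]$ supported by $G$ such that*

$$\mathcal E\mathcal MG=G+\rho.\tag{10}$$

*Here $\ell=h$ if $a=b$, and $(h-\ell)\kappa\le a-b$ in case (i).*

*Proof of Theorem 1.* Take $G,\rho,\ell,h$ from Proposition 2 and put $H=\mathcal MG$. Under any admissible control, let $s_n$ be the SoC at the start of stage $n$, and $y_n$ the SoC when its excursion begins. Let $\mathbb E_n$ denote expectation given the history at the start of the stage. The excursion is independent of everything before it, so (10) and (1) give

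$$\mathbb E_n[cost_n+\alpha H(s_{n+1})]\ge\mathbb E_n[k(y_n-s_n)+G(y_n)]+\rho\ge H(s_n)+\rho.$$

Both inequalities are equalities for the range policy $[\ell,h]$. Summing gives

$$\mathbb E\sum_{n=1}^N\alpha^{n-1}cost_n\ge H(s_1)+\rho\sum_{n=1}^N\alpha^{n-1}-\alpha^N\mathbb EH(s_{N+1}),$$

again with equality for that policy. Since $H$ is bounded, the policy is optimal. Its cost is $H^*=H+\rho/(1-\alpha)$ if $\alpha<1$, and $\rho$ if $\alpha=1$. Take $\pi^*_{low}=\ell$ and $\pi^*_{high}=h$, and note that $a=b$ when $\eta=1$ or $c_e=0$. ∎

*Remark 1.* For DHR energies, take $\alpha=1$ and $\psi=K\mathbf 1_{z>0}$. A range policy then minimizes the average electricity cost plus $K$ times the long-run failure probability. Taking $c_e=0$ shows that a single target SoC minimizes the failure probability itself.

*Remark 2.* The proof of case (i) uses only $a\ge b\ge0$, concavity of $\psi_\pm$, and the DHR property of $Z_\pm$. The two directions may therefore have different penalties and distributions. The proof also shows that learning $I_n$ at the start of stage $n$ would not reduce the cost.

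## V. Necessity of the Assumptions

Fix $p_-\in(0,1]$. Consider a penalty and a law of $E_{PFC}$ that satisfy the standing assumptions of Section II. Call this pair *regular* if some range policy is optimal for every choice of $E_{max}$, $P_{max}$, $\eta$, $c_e$, $\alpha\in(0,1)$ and the law of $I$.

**Theorem 2.** *Among pairs satisfying the standing assumptions, the following hold.*

*(a) For $K>0$ and $c_p\ge0$, the penalty $K\mathbf 1_{z>0}+c_pz$ forms a regular pair with a law if and only if that law is DHR.*

*(b) A penalty forms a regular pair with every DHR law if and only if it is concave.*

*(c) A penalty forms a regular pair with every law if and only if it is linear.*

The proof is in Appendix D. All its counterexamples use a lossless battery and exponentially distributed $I$. By part (b), even the convex penalty $z^2$ can make every range policy suboptimal. The theorem concerns guarantees over all parameters, so a pair that is not regular may still have an optimal range in a particular system.

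## VI. Numerical Example

The following example can be computed by hand and shows that Theorem 1 covers nonconvex problems. Take $E_{max}=\eta=p_-=1$, $\alpha=0.8$, $c_e=6.25$ and $\psi=\mathbf 1_{z>0}$. Let $E_{PFC}$ have the DHR survival function $\tilde F(z)=(1+10z)^{-2}$.

Suppose first that $C\ge1$. Then $\mathcal MG(s)$ is a constant minus $6.25s$. Up to a constant, (10) gives

$$G(y)=\tilde F(y)-5y+5\int_0^y\tilde F(z)\,dz.$$

With $\xi=1+10y$,

$$G'(y)+c_e=\frac{5(\xi^3+4\xi-16)}{4\xi^3},\qquad G''(y)=\frac{100(6-\xi)}{\xi^4}.$$

The optimal target is $0.1$, and $G$ is strictly concave on $(0.5,1]$.

Now let $C=0$ with probability $\varepsilon$, and $C\ge1$ otherwise. The fixed point $G_\varepsilon$ of the contraction $\mathcal{EM}$ converges uniformly to the function above, up to a constant, as $\varepsilon\to0$. Moreover, $H^*$ is $\varepsilon G_\varepsilon$ plus an affine function. Hence $H^*$ is not convex for small $\varepsilon>0$, yet a single target remains optimal by Theorem 1.

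## VII. Conclusions

When excursion energies are DHR, the state-invariant range of [1] remains optimal for all concave penalties, under discounted or average cost. Fixed fees, capped penalties and failure probabilities can thus be handled with two thresholds computed offline. Theorem 2 shows that both assumptions are needed for a guarantee over all system parameters.

We have kept the independence and constant-price assumptions of [1]. Correlated excursions and capacity planning under concave penalties remain to be studied.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* If the second term of $\phi_c(s)$ is nonzero, the first equals $a$ and the third vanishes. If the third is nonzero, the first equals $b$ and the second vanishes. Consequently $\phi_c(s)>t$ is equivalent to

- $\underline g(s+c)>t$, when $t\ge a$;
- $\underline g(s)>t$, when $b\le t<a$;
- $s<c$ or $g(s-c)>t$, when $t<b$.

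For any fixed $t$, each of these three conditions on $g$ implies the next. So if $\|g-g^\dagger\|_\infty\le\varepsilon$, then $\phi_c(s)>t$ implies $\phi^\dagger_c(s)>t-\varepsilon$. By symmetry, $g\mapsto v$ is nonexpansive in the supremum norm.

Put $\beta=\Pr(|W|>1)$, which is positive for DHR laws. The event $y+W\in[0,1]$ has probability at most $1-\beta$. Hence the right side of (6) is a contraction in $g$ with modulus $1-\beta$. It is continuous in $y$, being the convolution of a bounded function with a density. Banach's fixed-point theorem applies. ∎

*Proof of Lemma 2.* Changing $w$ at countably many points, assume it is right-continuous. Let $\sigma=dw$, and let $f,\tilde F$ refer to $Z$. By Fubini's theorem,

$$m(y)=w(-\infty)+\int_{x\le y}\big(1-\tilde F(y-x)\big)\,\sigma(dx).$$

So $m$ is absolutely continuous, and for almost every $y$,

$$m'(y)=\int_{x<y}f(y-x)\,\sigma(dx),\qquad w(y)-m(y)=\int_{x<y}\tilde F(y-x)\,\sigma(dx).$$

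For almost every $y>0$ it follows that

$$m'(y)+\lambda(y)\big(m(y)-w(y)\big)=\int_{x<y}\big(\lambda(y-x)-\lambda(y)\big)\tilde F(y-x)\,\sigma(dx).$$

Suppose $w$ is peaked at $0$. On $x<0$, the difference of hazard rates is nonpositive and $\sigma\ge0$. On $x>0$, the difference is nonnegative and $\sigma\le0$. At $x=0$ it vanishes. This proves (7). The claims about $M$ follow by considering $x\mapsto w(1-x)$. ∎

## Appendix B: Proof of Proposition 1

By (5) and (9), $v$ is nonincreasing on $[0,h)$ and satisfies $b\le v\le\underline g\le g$ there. On $(h,1]$,

$$b-v(x)=\mathbb E\big[(b-g(x-C))^+;\ x-C\ge h\big].\tag{11}$$

Write $\tilde v=\alpha b+u-r_0$, where

$$u=(\tilde v-\alpha b)\mathbf 1_{(-\infty,h)},\qquad r_0=(\alpha b-\tilde v)\mathbf 1_{[h,\infty)}.$$

Concavity of $\psi_-$ and the properties of $v$ show that $u$ is peaked at $0$. Also $u\ge-\alpha b$, and $r_0\ge0$ almost everywhere. Let $S(y)=\mathbb Eu(y-Z_-)$.

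### Part (a)

There is nothing to prove if $h=0$. Write $g=p_-m_-+p_+m_+$, where $m_\pm(y)=\mathbb E\tilde v(y\pm Z_\pm)$. For $0<y<h$ we have $m_-(y)=\alpha b+S(y)$ and

$$m_+(y)=\alpha b+\mathbb Eu(y+Z_+)-\int_h^\infty r_0(x)f_+(x-y)\,dx.$$

Both $u$ and $f_+$ are nonincreasing on $(0,\infty)$. Hence $m_+$ is nonincreasing on $(0,h)$, and $m_+\le\alpha b+u=\alpha v$ there. Therefore

$$p_-(m_--\alpha v)\ge g-\alpha v\ge(1-\alpha)b\ge0.\tag{12}$$

Applying (7) to $u$ gives

$$p_-m_-'\le-\lambda_-\,p_-(m_--\alpha v)\le0\quad\text{a.e. on }(0,h).\tag{13}$$

So $g$ is nonincreasing on $[0,h]$.

Suppose $\ell<h$, so that $g(\ell)\le a$ and $g(h)\ge b$. For $y\in(\ell,h)$ we have $v(y)\le a$. Since $\tilde v\ge0$ on $(-\infty,h)$, we also have

$$m_-(y)\ge\int_0^1\psi'_-(z)f_-(y+z)\,dz\ge\psi_-(1)f_-(2).$$

With (12) and (13), this gives $p_-m'_-\le-\kappa$ almost everywhere on $(\ell,h)$. Thus $(h-\ell)\kappa\le g(\ell)-g(h)\le a-b$.

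### Part (b)

Let $\gamma_0=b-g$ on $[h,1]$. We know that $\gamma_0(h)\ge0$ and must prove $\gamma_0\ge0$. We will split $\gamma_0$ into a nondecreasing function and a function that is nondecreasing after multiplication by an exponential.

For continuous $\gamma$ on $[h,1]$ and bounded Borel $\chi$ on $(1,\infty)$, define $\mathcal T_\chi\gamma(y)=\mathbb Er(y+W)$, where

$$r(x)=\begin{cases}\alpha\,\mathbb E[\gamma(x-C)^+;\ x-C\ge h],&x\le1,\\ \chi(x),&x>1.\end{cases}\tag{14}$$

Note that $r=0$ below $h$. The operator $\mathcal T_\chi$ preserves order. As in Lemma 1, it is a contraction with modulus $1-\beta$ on the continuous functions on $[h,1]$. By (6) and (11),

$$\gamma_0=A+\mathcal T_{\chi_0}\gamma_0,\qquad A=(1-\alpha)b-p_-S,\qquad \chi_0(x)=\alpha b+\psi'_+(x-1).\tag{15}$$

**Step 1: an exponential weight.** Since $u=0$ on $[h,1]$, (7) gives $S'\le-\lambda_-S$ there. Hence $S/\tilde F_-$ is nonincreasing on $[h,1]$. If $S(h)\le0$, then $A\ge0$, and (15) gives $\gamma_0\ge0$ at once.

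Otherwise let $y_0=\sup\{y\in[h,1]:S(y)>0\}>h$ and $\theta=\lambda_-(y_0)$. To the left of $y_0$, both $S$ and $\lambda_--\theta$ are nonnegative. To the right, both are nonpositive. Thus $S'\le-\lambda_-S\le-\theta S$ almost everywhere. It follows that $e^{\theta y}A(y)$ is nondecreasing on $[h,1]$.

**Step 2: the nondecreasing part.** We claim that for some $\delta\ge0$, with $\chi_2(x)=\psi'_+(x-1)-\delta$, there is a continuous $\gamma_2$ such that

$$\gamma_2=\mathcal T_{\chi_2}\gamma_2,\qquad\gamma_2(h)=0,\qquad\gamma_2\ge0.\tag{16}$$

Let $R\gamma(y)=\min_{[y,1]}\gamma$. For each $\delta$, the contraction $\mathcal T_{\chi_2}R$ has a unique fixed point, which depends continuously on $\delta$. For $\delta=0$ the fixed point is nonnegative. For $\delta=\psi'_+(0)$ it is nonpositive, because the operator then preserves nonpositive functions. We can therefore choose $\delta$ so that the fixed point $\gamma_2$ vanishes at $h$.

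Let $r$ be given by (14) for $R\gamma_2$ and $\chi_2$. It is nondecreasing on $(-\infty,1]$ and nonincreasing on $(1,\infty)$, and $r\le\gamma_2^+$ on $[h,1]$. Put $M_\pm(y)=\mathbb Er(y\pm Z_\pm)$, so that $\gamma_2=p_-M_-+p_+M_+$. On $[h,1]$, the function $M_-$ is nondecreasing and at most $r$. By (8), almost everywhere,

$$\gamma_2'\ge\lambda_+(1-y)\,p_+(M_+-r)\ge\lambda_+(1-y)(\gamma_2-r)\ge\lambda_+(1-y)\min(\gamma_2,0).\tag{17}$$

So the absolutely continuous function $\gamma_2(y)/\tilde F_+(1-y)$ is nondecreasing on every interval where it is negative. It starts at zero and hence is never negative. Now (17) gives $\gamma_2'\ge0$. Thus $R\gamma_2=\gamma_2$, which proves (16).

**Step 3: the remaining part.** Let $\chi_1$ be the constant $\alpha b+\delta$, so that $\chi_0=\chi_1+\chi_2$. Let $\gamma_1$ be the solution of $\gamma_1=A+\mathcal T_{\chi_1}\gamma_1$. We show that $e^{\theta y}\gamma_1(y)$ is nondecreasing.

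Consider the continuous functions $\gamma\le b+\delta$ for which $e^{\theta y}\gamma(y)$ is nondecreasing. They form a nonempty closed set. Take such a $\gamma$, and let $r$ be given by (14) with $\chi=\chi_1$.

The function $e^{\theta y}\gamma(y)^+$, extended by zero below $h$, is nondecreasing. Hence so is $e^{\theta x}r(x)$ on $(-\infty,1]$. Since $r(1)\le\alpha(b+\delta)\le\chi_1$ and $\chi_1\ge0$, it is nondecreasing on all of $\mathbb R$. Therefore

$$e^{\theta y}\mathcal T_{\chi_1}\gamma(y)=\mathbb E\big[e^{-\theta W}e^{\theta(y+W)}r(y+W)\big]$$

is nondecreasing, as is $e^{\theta y}A(y)$ by Step 1. Moreover, $r$ and $u$ are never both nonzero, so $r-u\le\alpha b+\delta$. Hence

$$A(y)+\mathcal T_{\chi_1}\gamma(y)=(1-\alpha)b+\mathbb E(r-u)(y+W)\le b+\delta.$$

The set is thus invariant under the contraction $A+\mathcal T_{\chi_1}$, and so it contains $\gamma_1$.

**Step 4: comparison.** Subadditivity of the positive part gives

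$$A+\mathcal T_{\chi_0}(\gamma_1+\gamma_2)\le A+\mathcal T_{\chi_1}\gamma_1+\mathcal T_{\chi_2}\gamma_2=\gamma_1+\gamma_2.\tag{18}$$

Iterating the order-preserving contraction $A+\mathcal T_{\chi_0}$ yields $\gamma_0\le\gamma_1+\gamma_2$. At $h$ this gives $\gamma_1(h)\ge\gamma_0(h)\ge0$. By Step 3, $\gamma_1\ge0$ on $[h,1]$.

Both $\gamma_1$ and $\gamma_2$ are now nonnegative, so (18) is an equality. Uniqueness in (15) gives $\gamma_0=\gamma_1+\gamma_2\ge0$. ∎

## Appendix C: Proof of Proposition 2

**Case (i), Lipschitz penalties.** Put $G(y)=-\int_0^yg$. By (9) and Proposition 1, $G$ supports $[\ell,h]$. The same proposition gives $\underline g=g$ on $[0,h]$ and $g\le b$ on $(h,1]$. Substituting these facts in (5) shows that $\phi_c$ equals the right side of (3) in each of the five regions.

Hence $H=\mathcal MG$ is Lipschitz with $H'=-v$ almost everywhere. The function $\Psi$ in (2) is then Lipschitz with $\Psi'=-\tilde v$. By (6), $(\mathcal EH)'=-g=G'$, which proves (10).

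**Case (i), general penalties.** The penalties $\psi^j_\pm(z)=\min(\psi_\pm(z),jz)$ are concave and Lipschitz, and they increase to $\psi_\pm$. Let $L_j,G_j,\rho_j,\ell_j,h_j$ be the corresponding objects, with $G_j(0)=0$. Because $f_\pm$ are nonincreasing,

$$0\le L-L_j\le\sum_\pm p_\pm\,\mathbb E(\psi_\pm-\psi^j_\pm)(Z_\pm)\longrightarrow0.$$

Write $\operatorname{osc}$ for maximum minus minimum. The operator $\mathcal M$ preserves order and commutes with adding constants, so it does not increase the oscillation of a difference. On the event $|W|>1$, which has probability $\beta>0$, the state $[y+W]_0^1$ does not depend on $y$. Thus (10) implies

$$\operatorname{osc}(G_i-G_j)\le\operatorname{osc}(L_i-L_j)+(1-\beta)\operatorname{osc}(G_i-G_j).$$

So $G_j$ converges uniformly to some $G$, the constants $\rho_j$ converge, and (10) holds in the limit.

Along a subsequence, $(\ell_j,h_j)\to(\ell,h)$. By uniform convergence and continuity, $G$ supports $[\ell,h]$. The claims about $h-\ell$ pass to the limit, since $\psi^j_-(1)=\psi_-(1)$ for large $j$.

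**Case (ii).** Write $\psi_\pm(z)=c_\pm z$. Since $\alpha<1$, the map $\mathcal{EM}$ is a contraction. Let $G$ be its fixed point and $\rho=0$.

If $c_-\ge b$, we use the standard convexity argument. Let $\mathcal K$ be the closed set of convex functions with slopes in $[-c_-,c_+]$. By (2), $\mathcal E$ preserves $\mathcal K$. Each member of $\mathcal K$ supports the range whose endpoints are the smallest minimizers of that function plus $ay$ and plus $by$, respectively.

For such a member, $V_c$ is convex, being a partial minimum of a jointly convex function over a convex set. By (3), its slopes lie in $[-c_-,c_+]$. Indeed, $-b$ lies in this interval, and the slope $-a$ occurs only if $\ell>0$, which forces $a\le c_-$. Thus $\mathcal M$ also preserves $\mathcal K$, and $G\in\mathcal K$.

If $c_-<b$, let $\mathcal K$ instead consist of the continuous functions that become nondecreasing when $by$ is added. These functions support $[0,0]$. The operator $\mathcal E$ preserves $\mathcal K$ by (2). So does $\mathcal M$, because for any $G\in\mathcal K$,

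$$V_c(s)+bs=G((s-c)^+)+b(s-c)^+.$$

Again the fixed point lies in $\mathcal K$. In both cases $\ell=h$ when $a=b$. ∎

## Appendix D: Proof of Theorem 2

Sufficiency follows from Theorem 1. For necessity we measure stored energy in its original units. Let $\tilde F$ be the survival function of $E_{PFC}$, and put

$$\Lambda(y)=\mathbb E\psi\big((E_{PFC}-y)^+\big),\qquad T(y)=\int_0^y\tilde F(z)\,dz.$$

**Lemma 3.** *For a regular pair, $\Lambda$ is a convex function of $T$ on the interval where $\tilde F>0$.*

*Proof.* Suppose not. Then there are $0\le y_1<y_0<y_2$ with

$$\big(\Lambda(y_1)-\Lambda(y_0)\big)\big(T(y_2)-T(y_0)\big)<\big(\Lambda(y_0)-\Lambda(y_2)\big)\big(T(y_0)-T(y_1)\big).\tag{19}$$

Since $\Lambda$ is nonincreasing, this forces $\Lambda(y_0)>\Lambda(y_2)$. Take $\eta=P_{max}=1$ and $E_{max}=B>y_2$. On $[0,B]$ define

$$L(y)=p_-\Lambda(y)+p_+\Lambda(B-y),\qquad \tau(y)=(1-\alpha)y+\alpha p_-T(y)-\alpha p_+T(B-y).$$

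The function $\tau$ is strictly increasing for $\alpha<1$. Both $\Lambda$ and $\tilde F$ vanish at infinity. We can therefore fix $B$ large and $\alpha<1$ close to one so that (19) holds with $(L,\tau)$ in place of $(\Lambda,T)$, and

$$L(y_2)<p_-\Lambda(y_0)\le\min_{[0,y_0]}L.$$

Choose $t\in(0,1)$ with $\tau(y_0)=t\tau(y_1)+(1-t)\tau(y_2)$. For a sufficiently large $\bar c$, the function $\Phi=L+c_e\tau$ has three properties:

1. $\Phi(y_0)-t\Phi(y_1)-(1-t)\Phi(y_2)$ has a positive lower bound over $c_e\in[0,\bar c]$.
2. For $c_e=0$, $\min_{[0,y_0]}\Phi>\min_{[y_0,B]}\Phi$.
3. For $c_e=\bar c$, the reverse strict inequality holds.

Now let $I$ be exponential with rate $\varepsilon$. Consider policies that choose a target $\pi$ in each stage and move toward it at full power. Their Bellman operator is an $\alpha$-contraction on continuous functions, and its fixed point $H$ is their minimum cost.

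Put $U(x)=H(x)+c_ex$, and let $X_y$ be the stored energy after an excursion that starts at $y$. Since $\mathbb EX_y=y-p_-T(y)+p_+T(B-y)$, the Bellman equation becomes

$$U(x)=\min_{\pi\in[0,B]}\mathbb E\,\Phi_\varepsilon\big([\pi]_{x-I}^{x+I}\big),\qquad \Phi_\varepsilon(y)=L(y)+c_e\tau(y)+\alpha\,\mathbb EU(X_y).\tag{20}$$

Every target is reached with probability at least $1-\varepsilon B$. Hence

$$\operatorname{osc}U\le\varepsilon B\operatorname{osc}\Phi_\varepsilon\le\varepsilon B\big(\operatorname{osc}(L+c_e\tau)+\operatorname{osc}U\big).$$

So $\operatorname{osc}U\to0$ as $\varepsilon\to0$, uniformly for $c_e\in[0,\bar c]$. Fix $\varepsilon$ so small that $\Phi_\varepsilon$ has properties 1–3.

By contraction, $\Phi_\varepsilon$ depends continuously on $c_e$ in the supremum norm. Properties 2 and 3 then give a price at which its minima over $[0,y_0]$ and $[y_0,B]$ agree. By property 1, $y_0$ is not a minimizer. Thus there are global minimizers $x_1<y_0<x_2$ with strictly larger values everywhere between them.

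An optimal range policy $[\ell,h]$ would have cost $H$, and so would attain the minimum in (20) at every state. Charging from $x_1$ ends in $(x_1,x_2)$ with positive probability and is strictly worse than idling. Hence $\ell\le x_1$, and similarly $h\ge x_2$. The policy then idles at a maximizer of $\Phi_\varepsilon$ on $[x_1,x_2]$. At that state the target $x_1$ is strictly better, a contradiction. ∎

*Necessity in (a).* Here $\Lambda$ is $K\tilde F$ plus an affine function of $T$. Lemma 3 gives $\tilde F=\varphi(T)$ with $\varphi$ convex. The rest is the total-time-on-test characterization of DHR [13]. Where $\tilde F>0$, the derivative $(\log\tilde F)'=\varphi'(T)$ is nondecreasing, so $\log\tilde F$ is convex. A convex function is bounded below on bounded intervals, so the continuous function $\tilde F$ never reaches zero.

*Necessity in (b) and (c).* Let $E_{PFC}$ have hazard rate $\nu>0$ on $[0,z_0]$ and $\mu>0$ afterwards. Its expected penalty is finite because $\psi$ grows at most polynomially. Put

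$$\psi_\mu(t)=\int_0^\infty\psi(t+z)\mu e^{-\mu z}dz,\qquad \omega(t)=\nu\int_0^t\psi(z)e^{\nu(t-z)}dz+\psi_\mu(t).$$

For $0<t<z_0$,

$$\Lambda(z_0-t)=e^{-\nu z_0}\omega(t),\qquad T'(z_0-t)=e^{-\nu z_0}e^{\nu t}.$$

If the pair is regular, Lemma 3 shows that $e^{-\nu t}\omega'(t)$ is nondecreasing. Equivalently, $\omega''-\nu\omega'\ge0$ in the sense of distributions. Since $\psi_\mu'=\mu(\psi_\mu-\psi)$, we have $\omega'-\nu\omega=(1-\nu/\mu)\psi'_\mu$. Therefore

$$(1-\nu/\mu)\,\psi''_\mu\ge0\quad\text{on }(0,z_0).\tag{21}$$

For (b), take $\nu=2\mu$, which gives a DHR law. Since $z_0$ is arbitrary, $\psi_\mu$ is concave on $(0,\infty)$. Letting $\mu\to\infty$ shows that $t\mapsto\psi(t+)$ is concave there. It is therefore continuous and equal to $\psi$ on $(0,\infty)$. As $\psi(0)\le\psi(0+)$, the penalty is concave on $[0,\infty)$.

For (c), we may also take $\nu=\mu/2$ in (21). Then $\psi$ is both concave and convex on $(0,\infty)$, so $\psi(z)=K\mathbf 1_{z>0}+c_pz$ with $K,c_p\ge0$. Part (a), applied to a uniform law, forces $K=0$. ∎
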